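# What a Nah Is Worth: Polynomial-Time Regret for Logit Users with Varying Anchoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Nah Bandit, a user may decline a recommendation, and the system sees what she chooses instead. We ask how much this observation helps. We study logit users who share a $d$-dimensional preference vector and choose among a fixed number $A$ of options with utilities in $[-B,B]$. Their anchoring strength is unobserved, varies between rounds within a fixed interval, and may depend on the menu. With unlimited computation, supervised, Nah and accept/reject feedback all give minimax regret $\tilde\Theta(\sqrt{dT})$ over $T\ge d$ rounds. For polynomial-time learners the three rates separate. When $A\ge3$, they are respectively

$$\sqrt{dT},\qquad \min\{e^{B}\sqrt{dT},\ d^{1/3}T^{2/3}\},\qquad T.$$

The upper bounds are unconditional, up to logarithmic factors. The lower bounds match up to a factor $T^{\epsilon}$, for every $\epsilon>0$, when $T^\epsilon\le d\le T$ and $1\le B\le T$. They assume that $n$-bit parities with noise cannot be learned by circuits of size $2^{O(\sqrt n)}$. They hold for i.i.d. data and for every anchoring interval of positive length. Thus, in this model and under this assumption, seeing the user's alternative choice reduces polynomial-time regret from nearly $T$ to nearly $\sqrt{dT}$ when utilities are bounded by a constant.

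## I. Introduction

A driver who is offered one route can take another, and the navigation system sees which. Zhou, Cho, and Wu [1] formalized this interaction as the Nah Bandit. Their user follows a logit model in which the recommended option receives a utility bonus, called anchoring. They place the problem between supervised learning and bandits, and argue that non-compliance feedback speeds up learning.

Their evidence consists of experiments and an upper bound for their algorithm, Expert with Clustering, which grows linearly with the horizon. This leaves the central question open: what can a recommender achieve with Nah feedback that it cannot achieve with bandit feedback, and where does it still fall short of supervised learning?

We answer this question when the anchoring strength varies from one interaction to the next. Such variation arises when successive users trust the system to different degrees, or when a driver relies on advice more in unfamiliar areas. In this setting the three kinds of feedback have the same statistical rate. Under a standard cryptographic assumption, they have different rates in polynomial time.

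**Table I.** Regret for fixed $A$, $T^\epsilon\le d\le T$ and $1\le B\le T$, up to factors $T^\epsilon$. The last two rows of the last column use Assumption 1.

| Feedback | Unlimited computation | Polynomial time |
|---|---|---|
| Supervised | $\sqrt{dT}$ | $\sqrt{dT}$ |
| Nah, $A\ge3$ | $\sqrt{dT}$ | $\min\{e^B\sqrt{dT},\,d^{1/3}T^{2/3}\}$ |
| Bandit, or Nah with $A=2$ | $\sqrt{dT}$ | $T$ |

The reason for the separation is that acceptance rates determine the sign of a small utility difference, but determine its size only up to a constant factor. The sign is enough for exhaustive search. The uncertainty in size, however slight, is enough to hide a noisy parity. In contrast, a user's choice *among the options that were not recommended* is unaffected by anchoring, and it has a log-concave likelihood.

### A. Contributions

1. We give polynomial-time learners attaining the Nah rate in Table I, for arbitrary menus and arbitrary anchoring within a bounded interval (Theorem 1).
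2. Assuming hardness of learning parity with noise (LPN), we show that this rate is nearly optimal and that bandit feedback forces nearly linear regret (Theorem 3). This is our main result.
3. We show that variation between rounds is essential to the hardness. If anchoring is constant over consecutive pairs of rounds, then for constant $B$ Nah feedback gives regret $\tilde O(\sqrt{dT})$ in polynomial time, even with two options (Theorem 2).

## II. Related Works

### A. Learning with Non-compliance

We use the choice model and loss of [1]. That paper considers clusters of users, each user having a fixed anchoring coefficient. We consider one shared preference vector and let the coefficient vary. Compliance-aware and instrument-armed bandits [2], [3] observe a reward in addition to the chosen action. Pour, Mansouri, and Ben-David [4] compare feedback models that reveal one of several correct answers. These works study statistical rates. We know of no earlier characterization of polynomial-time regret with non-compliance feedback.

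### B. Logistic and Semiparametric Bandits

Online logistic regression admits polynomial-time algorithms with no exponential dependence on the utility range [5]. For logistic bandits, this dependence can be removed from the leading regret term [6]. An adversarial nuisance *added* to linear rewards can also be handled efficiently, with $\sqrt T$ regret [7]. Our nuisance lies inside the logit link.

Our algorithms combine known tools: conditional logit likelihoods [8], tempered posteriors [9], log-concave sampling [10], and inverse gap weighting [11], [12].

### C. Hardness of Learning with Noise

The closest lower bounds concern halfspaces with Massart noise. Statistical-query bounds appear in [13], which builds on [14], and in [15]. Lattice-based hardness appears in [16]. There the adversary may choose noise rates freely below a bound. Here it controls only the anchoring strength, and the learner controls the experiment.

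The idea of hiding a rare region by cancelling low-degree correlations comes from [13]–[15], and the duality argument is in the spirit of [17]. We connect it to LPN using Shamir's secret sharing [18]. The exponent $2/3$ comes from the familiar trade-off for costly informative actions [19].

## III. Nah Bandit with Varying Anchoring

### A. Definition

Fix $A\ge2$ and a compact interval $I\subset[0,\infty)$ of positive length, and put $\bar\lambda=e^{\max I}$. Let $d,T,B$ be positive integers and $\Theta=[-1,1]^d$.

**Definition 1.** An instance consists of $\theta\in\Theta$ and a possibly random sequence $(x_t,\beta_t)_{t\le T}$, drawn before play. The menu $x_t=(x_{t,a})_{a\in[A]}$ satisfies $\|x_{t,a}\|_1\le B$, and $\beta_t\in I$. In round $t$, the learner sees $x_t$ and recommends $r_t$. The user then chooses $y_t$ with

$$\Pr(y_t=a\mid r_t)\ \propto\ \exp\big(u_{t,a}+\beta_t\mathbb 1\{a=r_t\}\big),\qquad u_{t,a}=x_{t,a}^\top\theta .$$

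The loss is $\mathbb 1\{y_t\ne r_t\}$.

Let $p_t$ be the softmax of $u_t$. Write $\lambda_t=e^{\beta_t}$ and $Z_{t,r}=1+(\lambda_t-1)p_{t,r}$. Recommendation $r$ is accepted with probability $q_t(r)=\lambda_tp_{t,r}/Z_{t,r}$. The regret is

$$R=\mathbb E\sum_{t=1}^T\Gamma_t(r_t),\qquad \Gamma_t(r)=\max_aq_t(a)-q_t(r).$$

The best recommendation is an option of highest utility, whatever $\beta_t$ is.

### B. Problem Formulation

We compare three kinds of feedback for this objective.

- **Supervised:** the learner sees an independent draw from the unanchored law $p_t$.
- **Nah:** the learner sees $y_t$.
- **Bandit:** the learner sees only whether $y_t=r_t$.

The last two coincide when $A=2$. The learner knows $A,I,d,T,B$. It is *efficient* if it is a randomized algorithm with running time polynomial in $d,T,B$ and the bit length of the menus. Constants $c,C$ depend only on $A$ and $I$, and tildes hide polylogarithmic factors in $BT$.

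In the $n$-bit LPN problem, a secret $s\in\mathbb F_2^n$ is uniform, and a fair coin selects the *planted* or the *null* case. We receive independent samples $(\xi,\sigma)$, with $\xi\in\mathbb F_2^n$ uniform and $\sigma\in\{\pm1\}$. In the planted case $\mathbb E[\sigma\mid\xi]=\frac12(-1)^{\langle\xi,s\rangle}$. In the null case $\mathbb E[\sigma\mid\xi]=0$.

**Assumption 1.** For every constant $b$ and all sufficiently large $n$, no randomized circuit of size $2^{b\sqrt n}$ identifies the case from samples with probability at least $2/3$.

Hardness of LPN at this level has been used in cryptography [20]. For comparison, the algorithm of Blum, Kalai, and Wasserman [21] takes time $2^{O(n/\log n)}$.

## IV. An Anchor-free Choice Model

### A. Model Description

Given a nah, the user's fallback has law

$$\Pr(y_t=a\mid r_t=r,\ y_t\ne r)=\frac{\exp(u_{t,a})}{\sum_{a'\ne r}\exp(u_{t,a'})},\qquad a\ne r. \tag{1}$$

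This law does not involve $\beta_t$. We will use three observations of this kind, so we describe them together.

A *step* is one round or a pair of rounds. Let $\mathcal F_t$ contain the instance, the past, and the learner's randomness up to and including its recommendations in step $t$. The step is *anchor-free* if there is an observable event $E_t$ on which an outcome $o_t$ is observed, with

$$\Pr(o_t=o\mid\mathcal F_t,E_t)=P_t^\theta(o)\ \propto\ \exp(z_{t,o}^\top\theta).$$

The finite outcome set and the vectors $z_{t,o}$ must be determined by the menus and recommendations, with $\|z_{t,o}\|_1\le2B$. By (1), a round with Nah feedback is anchor-free, with $E_t=\{y_t\ne r_t\}$.

### B. Estimation Analysis

For $\vartheta\in\Theta$, define a probability density and an estimation error by

$$\pi_t(\vartheta)\propto\prod_{j<t:\ E_j\text{ occurs}}\sqrt{P_j^\vartheta(o_j)},\qquad
D_t(\vartheta)=\Pr(E_t\mid\mathcal F_t)\sum_o\Big(\sqrt{P_t^\vartheta(o)}-\sqrt{P_t^\theta(o)}\Big)^2 .$$

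Put $L=1+d\log(4BT)$.

**Lemma 1 (Anchor-free Estimation).** Over at most $T$ anchor-free steps, the following hold.

1. $\mathbb E\sum_t\int D_t\,d\pi_t\le2L$.
2. If outcomes $o,o'$ both satisfy $\Pr(E_t\mid\mathcal F_t)P_t^\theta(\cdot)\ge\rho$, then for every $\vartheta\in\Theta$,
$$\big((z_{t,o}-z_{t,o'})^\top(\vartheta-\theta)\big)^2\le\frac{144B^2}{\rho}D_t(\vartheta).$$

Part 1 is the usual tempered-posterior argument [9]. The proof is in Appendix A.

## V. Learning from Fallbacks

**Algorithm 1.** Start with $\pi_1$ uniform on $\Theta$. In each round, choose $r_t$ by one of the rules below, fixed in advance. After a nah, update $\pi_t$ using the likelihood (1). After an acceptance, leave it unchanged.

- **Rule 1 (uniform exploration).** Draw $\vartheta_t\sim\pi_t$. With probability $\gamma$, recommend a uniformly random option. Otherwise recommend an option $\hat a$ maximizing $x_{t,a}^\top\vartheta_t$.
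- **Rule 2 (inverse gap weighting).** Let $\hat\theta$ be the mean of $T$ independent draws from $\pi_t$. Let $\hat a$ maximize $x_{t,a}^\top\hat\theta$, and put $\hat\Delta_a=(x_{t,\hat a}-x_{t,a})^\top\hat\theta$. Recommend each $a\ne\hat a$ with probability $\mu(a)=1/(A+\eta\hat\Delta_a)$, and $\hat a$ with the remaining probability.

The density $\pi_t$ is log-concave on a cube, and its logarithm is $O(BT)$-Lipschitz. It can therefore be sampled to any inverse-polynomial accuracy in polynomial time [10]. We state bounds for exact sampling. Sufficiently small inverse-polynomial sampling and rounding errors add $O(1)$ to them.

## VI. Regret Analysis

### A. Regret Bounds of Efficient Learners

Every choice probability in Definition 1 is at least $\rho:=1/(A\bar\lambda e^{2B})$.

**Theorem 1 (Regret with Nah Feedback).** Let $A\ge3$. Rule 1, with $\gamma=\min\{1,(\bar\lambda L/T)^{1/3}\}$, gives

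$$R\le8(\bar\lambda L)^{1/3}T^{2/3}.$$

Rule 2, with $\eta=\sqrt{\rho T/L}/(12B)$, gives

$$R\le132A^{3/2}Be^{B}\sqrt{\bar\lambda LT}.$$

Rule 2 learns from fallbacks that occur while it recommends good options. These are informative at a rate as low as $e^{-2B}$. Rule 1 pays for information by sometimes recommending a bad option. The proof is in Appendix B.

**Theorem 2 (Persistent Anchoring).** Let $A\ge2$, let $T$ be even, and suppose that $\beta_{2j-1}=\beta_{2j}$ for every $j$. With Nah feedback, an efficient variant of Rule 2 gives $R\le132A^2\bar\lambda Be^{2B}\sqrt{LT}$.

The proof is in Appendix C.

### B. Lower Bound for Efficient Learners

Define

$$\Phi=\begin{cases}\min\{e^B\sqrt{dT},\ d^{1/3}T^{2/3}\}&\text{for Nah feedback with }A\ge3,\\ T&\text{for bandit feedback, or Nah feedback with }A=2.\end{cases}$$

**Theorem 3 (Main Result).** Suppose Assumption 1 holds. Fix $A$, $I$, $\epsilon\in(0,1)$ and an efficient learner with Nah or bandit feedback. For all sufficiently large $T$, all $d\in[T^\epsilon,T]$ and all $B\le T$, there is an instance on which

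$$R\ge T^{-\epsilon}\Phi .$$

In this instance the pairs $(x_t,\beta_t)$ are i.i.d., and $\beta_t$ takes four values.

The proof, in Appendix D, has three ingredients. First, mixing four anchoring levels makes all acceptance rates depend on a small utility difference $u$ only through a number $v$, which we may choose freely near $u$. Second, this freedom lets us remove all nonconstant low-degree Fourier coefficients of a linear function that is occasionally negative. Third, the resulting acceptances can be generated from LPN samples without knowing the secret. Only the fallbacks cannot be simulated exactly, and the information they carry determines $\Phi$.

### C. Comparison of the Three Feedback Models

**Theorem 4 (Statistical Rates).** Let $d\le T$. With unlimited computation, the minimax regret lies between $c\sqrt{dT}$ and $C\sqrt{LT}$ for each kind of feedback. With supervised feedback, an efficient learner attains the upper bound.

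The proof uses standard arguments and is in Appendix E.

**Corollary 1.** Under Assumption 1, Table I holds for all sufficiently large $T$.

This follows from Theorems 1, 3 and 4 and the trivial bound $R\le T$. Whenever $e^B\sqrt{dT}$ is the smaller term of $\Phi$, we have $B\le\frac16\log T$, so the extra factor $B$ in Theorem 1 is logarithmic.

For $A\ge3$ and constant $B$, Nah feedback is therefore as useful as supervised feedback. Once $B\ge\frac16\log(T/d)$, its rate is $d^{1/3}T^{2/3}$. This lies strictly between the other two rates whenever $T/d$ is at least a fixed power of $T$.

## VII. Conclusion

For logit users with varying anchoring, and assuming LPN is hard, non-compliance feedback changes what can be learned in polynomial time while leaving the minimax statistical rate unchanged. A recommender should record which option the user took after declining.

The results have limits. The hard instances use anchoring that is correlated with the menu, and the bounds leave a factor $T^\epsilon$. The algorithms rely on the logit identity (1). Whether fallbacks help in the same way for probit users remains open.

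## Appendix: Proof Details

We drop the round index when possible. Let $a^*$ be an option of highest utility and $\Delta=u_{a^*}-u_r$. Direct calculation gives

$$\Gamma(r)=\frac{\lambda(p_{a^*}-p_r)}{Z_{a^*}Z_r}=\frac{q(a^*)(1-e^{-\Delta})}{Z_r}.$$

We have $1\le Z_r\le Z_{a^*}\le\bar\lambda$ and $1/A\le q(a^*)\le1$. Also $(p_{a^*}-p_r)^2\le4p_{a^*}(\sqrt{p_{a^*}}-\sqrt{p_r})^2$. Hence

$$\frac{\min\{\Delta,1\}}{2A\bar\lambda}\le\Gamma(r)\le\Delta, \tag{2}$$

$$\Gamma(r)^2\le\frac{4\bar\lambda}{Z_{a^*}}\big(\sqrt{p_{a^*}}-\sqrt{p_r}\big)^2. \tag{3}$$

### A. Proof of Lemma 1

*Part 1.* Let $X_t=\int\sqrt{P_t^\vartheta(o_t)/P_t^\theta(o_t)}\,d\pi_t(\vartheta)$ if $E_t$ occurs, and $X_t=1$ otherwise. Then $\mathbb E[1-X_t\mid\mathcal F_t]=\frac12\int D_t\,d\pi_t$. The product telescopes:

$$\prod_tX_t=\int\prod_{t:\ E_t\text{ occurs}}\sqrt{P_t^\vartheta(o_t)/P_t^\theta(o_t)}\ d\pi_1(\vartheta).$$

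If $\|\vartheta-\theta\|_\infty\le1/(2BT)$, every log-probability changes by at most $2/T$, so the integrand is at least $e^{-1}$. These $\vartheta$ have prior mass at least $(4BT)^{-d}$. Thus $\sum_t(1-X_t)\le-\sum_t\log X_t\le L$. Taking expectations proves the claim.

*Part 2.* Let $\delta=|(z_{t,o}-z_{t,o'})^\top(\vartheta-\theta)|\le8B$. The values of $\log(P_t^\vartheta/P_t^\theta)$ at $o$ and $o'$ differ by $\delta$, so one of them has absolute value at least $\delta/2$. At that outcome,

$$\Big|1-\sqrt{P_t^\vartheta/P_t^\theta}\Big|\ge1-e^{-\delta/4}\ge\frac{\delta}{4+\delta}\ge\frac{\delta}{12B}.$$

Its contribution to $D_t(\vartheta)$ is at least $\rho\delta^2/(144B^2)$. ∎

### B. Proof of Theorem 1

Write $D^r$ for the value of $D_t$ when $r$ is recommended.

*Rule 1.* The bound is trivial if $\gamma=1$. Suppose $\hat a\ne a^*$, and fix $r\notin\{\hat a,a^*\}$. Let $P$ and $Q$ be the fallback laws after recommending $r$, under $\theta$ and $\vartheta_t$ respectively. Since $Q_{\hat a}\ge Q_{a^*}$,

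$$0\le\sqrt{P_{a^*}}-\sqrt{P_{\hat a}}\le\big(\sqrt{P_{a^*}}-\sqrt{Q_{a^*}}\big)+\big(\sqrt{Q_{\hat a}}-\sqrt{P_{\hat a}}\big).$$

A nah has probability $(1-p_r)/Z_r$, and $P_a=p_a/(1-p_r)$. Squaring and using (3) gives

$$D^r(\vartheta_t)\ge\frac{(\sqrt{p_{a^*}}-\sqrt{p_{\hat a}})^2}{2Z_r}\ge\frac{\Gamma(\hat a)^2}{8\bar\lambda}. \tag{4}$$

There are $A-2\ge A/3$ such options $r$. Therefore $\Gamma(\hat a)^2\le\frac{24\bar\lambda}{A}\sum_rD^r(\vartheta_t)$, which also holds when $\hat a=a^*$.

Each option is recommended with probability at least $\gamma/A$, so Lemma 1 gives $\mathbb E\sum_t\Gamma_t(\hat a_t)^2\le48\bar\lambda L/\gamma$. By Cauchy–Schwarz,

$$R\le\gamma T+\sqrt{48\bar\lambda LT/\gamma}\le8(\bar\lambda L)^{1/3}T^{2/3}.$$

*Rule 2.* Hold $\hat a$ and $\mu$ fixed, and define

$$\delta_a(\vartheta)=(x_a-x_{\hat a})^\top(\vartheta-\theta),\qquad V(\vartheta)=\sum_a\mu(a)\delta_a(\vartheta)^2 .$$

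We first repeat the calculation of [12]. Evaluating $\delta_a$ at $\hat\theta$,

$$\sum_a\mu(a)(u_{a^*}-u_a)=\sum_a\mu(a)\hat\Delta_a+\sum_a\mu(a)\delta_a+\big(-\delta_{a^*}-\hat\Delta_{a^*}\big).$$

The first term is at most $(A-1)/\eta$. The second is at most $\frac1{2\eta}+\frac\eta2V(\hat\theta)$. The third is zero if $a^*=\hat a$. Otherwise it is at most

$$\frac\eta4\mu(a^*)\delta_{a^*}^2+\frac1{\eta\mu(a^*)}-\hat\Delta_{a^*}\le\frac\eta4V(\hat\theta)+\frac A\eta .$$

By (2), the expected regret of the round is at most

$$2A/\eta+\eta V(\hat\theta). \tag{5}$$

Put $G=144B^2/\rho$. For $r\ne\hat a$, choose a third option $b$. Recommending $\hat a$ leaves $r$ and $b$ as possible fallbacks, and recommending $r$ leaves $b$ and $\hat a$. By Lemma 1, at every $\vartheta$,

$$\delta_r^2\le2(\delta_r-\delta_b)^2+2\delta_b^2\le2G\big(D^{\hat a}+D^r\big).$$

Since $\mu(\hat a)\ge1/A$, it follows that

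$$V(\vartheta)\le2AG\sum_r\mu(r)D^r(\vartheta). \tag{6}$$

Let $\bar\theta$ be the mean of $\pi_t$. By convexity, $V(\bar\theta)\le\int V\,d\pi_t$. Moreover,

$$V(\hat\theta)\le2V(\bar\theta)+4\sum_a\big(x_a^\top(\hat\theta-\bar\theta)\big)^2,$$

and the last term has expectation at most $4AB^2/T$. Now (6) and Lemma 1 give

$$\mathbb E\sum_tV_t(\hat\theta_t)\le8AGL+4AB^2\le9AGL .$$

With $\eta=\sqrt{T/(GL)}$, summing (5) gives $R\le11A\sqrt{GLT}$, which is the stated bound. ∎

### C. Proof of Theorem 2

Treat each pair of rounds as one step, and mark its second round with primes. Compute one $\hat\theta$ for the pair, and draw the two recommendations independently by Rule 2. Let $E$ be the event that exactly one recommendation is accepted.

Every outcome $(y,y')$ in $E$ carries exactly one factor $e^\beta$, which cancels on conditioning, as in [8]. The step is therefore anchor-free, with features $x_y+x'_{y'}$. Every outcome has probability at least $\rho^2$. Set $G=144B^2/\rho^2$ and $\eta=\sqrt{T/(GL)}$.

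Fix $r\ne\hat a$, a second recommendation $r'$, and $b\ne r'$. Under recommendations $(r,r')$, compare the outcomes $(r,b)$ and $(\hat a,r')$. Under $(\hat a,r')$, compare $(\hat a,b)$ and $(r,r')$. With $\chi=\delta'_{r'}-\delta'_b$, Lemma 1 gives

$$2\delta_r^2\le(\delta_r-\chi)^2+(-\delta_r-\chi)^2\le G\big(D^{(r,r')}+D^{(\hat a,r')}\big).$$

Average over $r\sim\mu$ and $r'\sim\mu'$, use $\mu(\hat a)\ge1/A$, and argue symmetrically for the second round. This yields

$$V+V'\le AG\sum_{r,r'}\mu(r)\mu'(r')D^{(r,r')}.$$

This inequality replaces (6). The rest of the proof is unchanged and gives $R\le11A\sqrt{GLT}$. ∎

### D. Proof of Theorem 3

#### 1) Disguising the utility difference

Put $\omega=e^{1-2B}$ and $W=(A-2)\omega$. Up to a common shift, the hard menus have utilities

$$(u,\ 0,\ \log\omega,\ \dots,\ \log\omega).$$

Call options $3,\dots,A$ *decoys*. The acceptance probabilities are

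$$q(1)=\frac{\lambda e^u}{\lambda e^u+1+W},\qquad q(2)=\frac{\lambda}{\lambda+e^u+W},$$

and $\omega h$ for a decoy, where

$$h=\frac{\lambda}{\omega\lambda+e^u+1+W-\omega}.$$

Fix four distinct points of $I$.

**Lemma 2.** There is $\tau\in(0,1)$, depending only on $A$ and $I$, with the following property. For each $\omega\in[0,1/e]$ there are $\bar q\in[\tau,1-\tau]$, $\kappa\in(0,1)$ and $\bar h>0$ such that, whenever $|u|\le\tau$ and $|v-u|\le\tau|u|$, some distribution $\nu_{u,v}$ of $\beta$ on the four points satisfies

$$\mathbb E\,q(1)=\bar q+\kappa v,\qquad \mathbb E\,q(2)=\bar q-\kappa v,\qquad \mathbb E\,h=\bar h. \tag{7}$$

*Proof.* Let $F(u,\omega)$ be the $4\times4$ matrix whose columns, one for each anchoring level, are

$$\Big(1,\ \frac{q(1)+q(2)}2,\ \frac{q(1)-q(2)}{2u},\ h\Big)^\top .$$

It extends to a jointly continuous function at $u=0$. With $K=1+W$, its columns there are

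$$\Big(1,\ \frac\lambda{\lambda+K},\ \frac{(K+1)\lambda}{2(\lambda+K)^2},\ \frac{\lambda}{\omega\lambda+K+1-\omega}\Big)^\top .$$

We claim that $F(0,\omega)$ is invertible. Suppose a linear combination of these four functions vanishes at four values of $\lambda$. Clearing denominators gives a polynomial of degree at most three, so the combination vanishes identically.

At $\lambda=-K$, the last denominator equals $(K+1)(1-\omega)\ne0$. The double pole at $-K$ thus forces the third coefficient to vanish, and the simple pole then forces the second to vanish. Setting $\lambda=0$ removes the first, and hence also the fourth. This proves the claim.

Let $\nu_0$ be the uniform distribution, and define $(1,\bar q,\kappa,\bar h)^\top=F(0,\omega)\nu_0$. Then $0<\kappa\le1/4$, and $\bar q$ is bounded away from $0$ and $1$ uniformly in $\omega$. Set

$$\nu_{u,v}=F(u,\omega)^{-1}(1,\ \bar q,\ \kappa v/u,\ \bar h)^\top,$$

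reading $0/0$ as $1$. By compactness, this is defined for small $u$ and tends to $\nu_0$, uniformly in $\omega$, as $(u,v/u)\to(0,1)$. Its entries are therefore positive for small $\tau$. The first row shows that they sum to one, and the other rows give (7). ∎

#### 2) Removing low-degree correlations

For $w\in\{\pm1\}^k$, write $w_J=\prod_{j\in J}w_j$ and $g(w)=1+\frac2k\sum_jw_j$. Note that $g(-\mathbf 1)=-1$.

**Lemma 3.** There is a positive integer $C_0$, depending only on $\tau$, such that for every $\ell\ge1$ and $k=C_0\ell$, some function

$$f(w)=1+\sum_{|J|\ge\ell}\hat f(J)\,w_J$$

satisfies $|f-g|\le\tau|g|$ everywhere.

*Proof.* Project the compact convex set $\{f:|f-g|\le\tau|g|\}$ orthogonally onto the polynomials of degree less than $\ell$. We must show that the image contains the constant $1$. If it does not, separation gives a polynomial $P$ of degree less than $\ell$ with

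$$\mathbb E P>\mathbb E[Pg]+\tau\,\mathbb E|Pg|,$$

where $w$ is uniform. Normalize $\mathbb E|P|=1$ and put $S=\mathbb E[|P|\,|g-1|]$. Then $S>\tau\,\mathbb E|Pg|\ge\tau(1-S)$, so $S>\tau/2$.

A polynomial of degree at most $\ell$ on the cube satisfies $\|P\|_2\le e^\ell\|P\|_1$ [22, Theorem 9.22]. Hoeffding's inequality gives $\Pr(|g-1|>\tau/4)\le2e^{-k\tau^2/128}$. Since $|g-1|\le2$, Cauchy–Schwarz yields

$$S\le\tau/4+2\sqrt2\,e^{\ell-k\tau^2/256}.$$

For large $C_0$ this is at most $\tau/2$, a contradiction. ∎

Put $\Lambda=\sum_{|J|\ge\ell}|\hat f(J)|$. Since $f(-\mathbf 1)<0$, we have $\Lambda>0$. Since $|f|\le6$, Parseval's identity gives $\Lambda\le6\cdot2^{k/2}$.

#### 3) Embedding LPN

Let $n=\ell^2$, let $\mathbb F$ be the field with $2^\ell$ elements, and let $\psi(z)=(-1)^{\operatorname{Tr}z}$. Using dual bases, regard $\xi$ and $s$ as elements of $\mathbb F^\ell$, so that the parity is $\psi(\sum_{i=0}^{\ell-1}\xi_is_i)$.

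For large $\ell$, fix distinct $\alpha_1,\dots,\alpha_k\in\mathbb F$. Put $s(\alpha)=\sum_is_i\alpha^i$. A *tag* $\zeta\in\mathbb F^k$ determines the hidden signs

$$w_j(\zeta)=\psi\big(\zeta_j\,s(\alpha_j)\big).$$

**Lemma 4.** Without knowing the secret or the case, one can convert an LPN sample into a pair $(\zeta,Y)$ with $\zeta$ uniform, $|Y|\le13\cdot2^{k/2}$, and

$$\mathbb E[Y\mid\zeta]=\begin{cases}f(w(\zeta))&\text{in the planted case with secret }s,\\ 1&\text{in the null case.}\end{cases}$$

*Proof.* Draw $J$, with $|J|\ge\ell$, with probability $|\hat f(J)|/\Lambda$. Draw $\zeta$ uniformly among the solutions of

$$\sum_{j\in J}\zeta_j\alpha_j^i=\xi_i,\qquad 0\le i<\ell .$$

This Vandermonde system has rank $\ell$. Since $\xi$ is uniform, $\zeta$ is uniform and independent of $J$. The equations also give $\psi(\sum_i\xi_is_i)=w_J(\zeta)$. Thus $\mathbb E[\sigma\mid\zeta,J]$ equals $w_J(\zeta)/2$ in the planted case and $0$ in the null case.

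Take $Y=1+2\Lambda\operatorname{sign}(\hat f(J))\,\sigma$ and average over $J$. ∎

#### 4) The hard instances

Set

$$H=T^{\epsilon/2},\qquad \ell=\Big\lfloor\frac{\epsilon\log_2T}{4C_0}\Big\rfloor,\qquad M=\lfloor d/H\rfloor,\qquad m=\frac{\Phi}{HT}.$$

We have $\Phi\le T$ and $d\ge H^2$. So, for large $T$,

$$2^k\le\sqrt H,\qquad 1+k2^\ell\le H/2,\qquad M\ge\frac d{2H},\qquad 13\cdot2^{k/2}m\le\tau. \tag{8}$$

Use one basis vector $\mathbf e_0$ and $M$ blocks of further basis vectors. Block $i$ consists of $\mathbf e_i$ and of $\mathbf e_{i,j,z}$ for $j\in[k]$, $z\in\mathbb F$. By (8), these fit in dimension $d$.

Each block independently receives a fair coin, planted or null, and a uniform secret $s^{(i)}$. Set $\theta_0=1$ and $\theta_i=3m$. In planted blocks set $\theta_{i,j,z}=3m\,\psi(z\,s^{(i)}(\alpha_j))$. All other coordinates are zero.

Each round draws a uniform block $i$ and a uniform tag $\zeta$, and shows the menu

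$$x_1=(B-1)\mathbf e_0+\frac13\mathbf e_i+\frac2{3k}\sum_{j=1}^k\mathbf e_{i,j,\zeta_j},\qquad x_2=(B-1)\mathbf e_0,\qquad x_a=-B\mathbf e_0\quad(a\ge3).$$

These vectors have $\ell_1$ norm at most $B$, and their utilities have the form of part 1).

- In a null block, $u=m$, and we put $v=m$.
- In a planted block, $u=m\,g(w(\zeta))$, and we put $v=m\,f(w(\zeta))$.

Draw $\beta\sim\nu_{u,v}$. This is permitted by Lemmas 2 and 3, since $|u|\le3m\le\tau$. Given the coins and secrets, this is a valid i.i.d. instance.

Suppose the learner has regret less than $T^{-\epsilon}\Phi=mT/H$ on every such instance. We construct a circuit that solves LPN.

#### 5) Small regret reveals a coin

Choose a uniform block $i^*$ independently of everything else. The expected regret incurred in this block is at most $mT/(HM)$. Put $n_0=2^{-k}T/M$. By (8) and $d\le T$, we have $n_0\ge\sqrt H$.

Consider the following test. Declare block $i^*$ planted if the learner recommends an option other than 1 in at least $n_0/4$ of that block's rounds.

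Call a round of block $i^*$ *wrong* in either of two cases:

- the block is null and $r\ne1$;
- the block is planted, $w=-\mathbf 1$, and $r=1$.

A wrong round has utility gap at least $m$, so by (2) it costs at least $cm$. By Markov's inequality, the probability of $n_0/4$ or more wrong rounds is at most $C2^k/H=o(1)$.

Except with probability $k2^{-\ell}=o(1)$, all values $s^{(i^*)}(\alpha_j)$ are nonzero. In that case $w$ is uniform, and the number of rounds in block $i^*$ with $w=-\mathbf 1$ is binomial with mean $n_0$. By Chebyshev's inequality, it is at least $n_0/2$ except with probability $4/n_0$.

Outside these exceptional events the test is correct. Its success probability is therefore $1-o(1)$.

#### 6) Simulating the user

The circuit chooses $i^*$ and lets the LPN challenge supply that block's coin and secret. It generates the other blocks itself and answers their rounds using (7) and (1).

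In a round of block $i^*$, it applies Lemma 4 to a fresh sample and shows the menu with tag $\zeta$. It accepts option 1, option 2, or a decoy with probability

$$\bar q+\kappa mY,\qquad \bar q-\kappa mY,\qquad\text{or}\qquad\omega\bar h,$$

respectively. The first two lie in $[0,1]$ by (8), and the third is an average of probabilities.

The recommendation depends on the fresh sample only through $\zeta$, and $\mathbb E[mY\mid\zeta]=v$. Hence, given the coins, secrets, past, menu and recommendation, the acceptance bit has exactly the law prescribed by (7). For bandit feedback, and for $A=2$, the simulation is exact.

For Nah feedback with $A\ge3$, the circuit must also name a fallback. It draws one from (1) with $u$ replaced by $0$. This is exact when $r=1$.

For $r\ne1$, let $W'$ be the total logit weight of the options other than $1$ and $r$. The true and simulated fallback laws differ only in giving option 1 weight $e^u$ or $1$. Bounding KL divergence by $\chi^2$ divergence gives

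$$\mathrm{KL}(\text{true}\,\|\,\text{simulated})\le\frac{W'(e^u-1)^2}{(e^u+W')^2}\le CW'm^2 .$$

For $r=2$ we have $W'\le A\omega$, and for a decoy we have $W'\le A$.

In the true experiment, block $i^*$ has $T/M$ rounds in expectation. A decoy has utility gap at least $1$. By (2), the expected number of decoy recommendations in that block is thus at most $CmT/(HM)$.

Apply the chain rule to the joint law of the coins, the secrets, $i^*$ and the transcript. The total divergence is at most

$$C\Big(\frac{m^2\omega T}{M}+\frac{m^3T}{HM}\Big)\le2C\Big(\frac{\omega\Phi^2}{H\,dT}+\frac{\Phi^3}{H^3\,dT^2}\Big)\le2C\Big(\frac eH+\frac1{H^3}\Big).$$

The last step uses $\Phi^2\le e^{2B}dT$ and $\Phi^3\le dT^2$, which are the two terms defining $\Phi$. By Pinsker's inequality, the test still succeeds with probability $1-o(1)$ in the simulation.

#### 7) Circuit size

Hardwire $T,d,B$, the field, the at most $2^k$ coefficients of $f$, and the required probabilities. Rounding to $O(\log T)$ bits changes the law of the simulation by $o(1)$. Since $d,B\le T$ and the learner is efficient, the circuit has size

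$$T^{O(1)}=2^{O(\ell)}=2^{O(\sqrt n)}.$$

All estimates above are uniform in $d$ and $B$. If the theorem failed for infinitely many $T$, such circuits would solve LPN for infinitely many $n$. This contradicts Assumption 1. ∎

### E. Proof of Theorem 4

*Bandit and Nah feedback.* Take a grid of spacing $1/(BT)$ in $\Theta$, and let each grid point be an expert that recommends greedily. By (2), the expert nearest to $\theta$ has total regret at most $2$. With $N$ experts, Exp4 has expected regret at most $\sqrt{2AT\log N}$ against every expert [23, Theorem 18.1]. It uses only acceptance bits, and here $N=(2BT+1)^d$.

*Supervised feedback.* Every round is anchor-free, with $E_t$ certain. Use Rule 1 with $\gamma=0$ and the full logit likelihood. The argument for (4) gives $\Gamma(\hat a)^2\le8\bar\lambda D_t(\vartheta_t)$. Lemma 1 and Cauchy–Schwarz then give $R\le4\sqrt{\bar\lambda LT}$.

*Lower bound.* Draw $\theta$ uniformly from $\{\pm m\}^d$, where $m=c\sqrt{d/T}$, and keep $\beta_t$ constant. Let $x_{t,1}$ be a uniformly random basis vector, and let all other features be zero.

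All observation probabilities are bounded below and are Lipschitz in $u_{t,1}$. Flipping one sign of $\theta$ therefore changes the law of the transcript by KL divergence at most $Cm^2T/d$. For small $c$, the total variation distance is at most $1/2$.

Option 1 is best exactly when the sampled coordinate of $\theta$ is positive. So in each round the learner suffers utility gap $m$ with probability at least $1/4$. By (2), its average regret is $\Omega(mT)=\Omega(\sqrt{dT})$. ∎
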